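# Ancestor regression in nonlinear additive structural equation models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ancestor regression tests whether one variable is a causal ancestor of another without estimating the graph, but it requires linear mechanisms and independent errors. We show that such a test exists for additive models with unknown nonlinear mechanisms. The errors may be Gaussian and arbitrarily correlated, which allows for hidden confounding, or independent with polynomial log-densities. The test regresses a derivative of the log-density on only two variables. It runs in polynomial time and detects signals of order $(\log n/n)^{1/2}$. Its asymptotic family-wise error control holds uniformly, in growing dimension, without faithfulness, identifiability or a minimal signal strength. For Gaussian errors, the procedure finds exactly those ancestral relations that the distribution determines. For the other errors, it finds all ancestors unless some mechanism is a polynomial of low degree.

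## 1 Introduction

We show that ancestral relations in a nonlinear additive structural equation model can be tested one pair at a time, with no search over graphs or causal orders. For Gaussian errors, the idea is the following.

> Let $q$ be the density of $X$ and put $K_k=\partial_k^2\log q(X)$. Regress $K_k$ on $X_k$ and one further variable $X_j$. If $X_j$ contributes to this regression, then $X_k$ is an ancestor of $X_j$. Chaining these findings yields every identifiable ancestral relation.

For non-Gaussian errors, a higher derivative replaces the second. Although $K_k$ must be estimated nonparametrically, a bias correction leads to an ordinary z-test.

Our starting point is Schultheiss and Bühlmann (2023). They showed that, in a linear model, the least squares regression of a nonlinear function of $X_j$ on $X$ gives zero weight to the non-ancestors of $j$. Their goodness of fit test rejects the linear model in seven of the eight environments of their data example. As possible reasons, they name nonlinear effects, hidden variables and non-additive noise. We address the first and a form of the second.

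Nonlinearity does invalidate their test. Let $X_1\leftarrow\Psi_1$ and $X_2\leftarrow X_1^3+\Psi_2$ with independent standard Gaussian errors. Regressing $X_1^3$ on $X$ gives the child $X_2$ the coefficient $6/7$. In contrast, $K_2=-1$ and $K_1=-1-9X_1^4+6X_1\Psi_2$, so the rule above finds $1\to2$ and nothing else.

Most methods for nonlinear models return a point estimate (e.g., Bühlmann et al., 2014; Li et al., 2024, who allow correlated Gaussian errors). Rolland et al. (2022) introduced $\partial_k^2\log q$ into causal discovery. They use its constancy at sinks to remove one variable at a time; see Montagna et al. (2025) for extensions. Rothenhäusler et al. (2018) characterize the causal orders compatible with a Gaussian additive model, in terms of a given set of structural equations. Tests are available for directed trees (Jakobsen et al., 2022), or after an accurate preliminary estimate of the structure (Shi et al., 2024).

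The closest inferential method is that of Wang et al. (2023), who invert goodness of fit tests over causal orders. They admit more general independent errors and mechanisms than we do. However, their search is exponential in the worst case, and they report it to be feasible for about 20 variables. To our knowledge, the procedure below is the first polynomial-time method for nonparametric additive models on general graphs that controls false ancestral claims without assuming that the order can be learned.

We write $\mathrm{PA}(j)$, $\mathrm{CH}(j)$ and $\mathrm{AN}(j)$ for the parents, children and ancestors of $j$, none of which contains $j$. The subscript $-l$ omits coordinate $l$, and $\partial_k=\partial/\partial x_k$. A function of $x$ and its value at $X$ share one symbol. Proofs are in Appendix A.

## 2 Nonlinear ancestor regression

### 2.1 Model and method

Fix an even integer $d\ge2$. Let $X\in\mathbb R^p$ follow

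$$X_j\leftarrow\Psi_j+\sum_{k\in \mathrm{PA}(j)}f_{j,k}(X_k),\qquad j=1,\dots,p,\tag{1}$$

on a directed acyclic graph. The $f_{j,k}$ have $d$ continuous derivatives of at most polynomial growth. We normalize $f_{j,k}(0)=0$ and set $f_{j,k}\equiv0$ for absent edges. As part of model (1), we assume that for some unknown set $G\subseteq\{1,\dots,p\}$:

* $\Psi_G$ is Gaussian, with arbitrary mean and arbitrary positive definite precision matrix $\Gamma$;
* each $\Psi_l$ with $l\notin G$ is independent of $\Psi_{-l}$ and has density $\exp(\nu_l)$, where $\nu_l$ is an unknown polynomial of degree $d_l\le d$.

Put $d_l=2$ for $l\in G$. For $d=2$, this is the causal additive model with any number of hidden Gaussian causes acting linearly. Larger $d$ admits skewed and multimodal errors. Only the bound $d$ has to be known.

Let $q$ be the density of $X$, and define

$$S_k=\partial_k\log q,\qquad K_k=\partial_k^d\log q,\qquad \mu_k(X_k)=E(K_k\mid X_k).$$

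For $j\ne k$, write $k\rightsquigarrow j$ if $E(K_k\mid X_k,X_j)\neq \mu_k(X_k)$ with positive probability. Let $\prec$ be the transitive closure of $\rightsquigarrow$. Both relations are defined by the distribution of $X$, without reference to a graph.

**Theorem 1.** In model (1), $k\rightsquigarrow j$ implies $k\in\mathrm{AN}(j)$. In particular, for every square integrable $\varphi(X_k,X_j)$,

$$\beta_k^{\varphi,j}:=E\big[\operatorname{cov}\{K_k,\varphi(X_k,X_j)\mid X_k\}\big]=0\qquad\forall k\notin \mathrm{AN}(j)\cup\{j\}.$$

The $d$ derivatives remove the error of $k$ itself, and with it all dependence on the parents of $k$. By additivity, what remains consists of error terms of the children, with coefficients that depend on $X_k$ alone. Conditioning on $X_k$ fixes these coefficients.

From now on, we use

$$\varphi(x_k,x_j)=\exp\{-(x_k-t_1)^2/2-(x_j-t_2)^2/2\}$$

for a fixed $t\in\mathbb R^2$ and write $\beta_k^j$. Nothing is lost by this choice: for Lebesgue almost every $t$,

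$$\beta_k^j\ne0\iff k\rightsquigarrow j\qquad\text{for all } j\neq k.\tag{2}$$

Thus $t$ may be drawn once from a density.

To estimate $\beta_k^j$, we use that $S_k$ is a sum of functions of $d$ variables. Fix an integer $r>6d$ and let $\kappa(y)=(1+|y|^2)^{d^2r}$. For $u$ on $\mathbb R$ or $\mathbb R^d$, let $\|u\|_{\mathcal H}$ be the $L^2$-Sobolev norm of order $r+2d$ of $u/\kappa$. Set

$$\mathcal U=\{u:\mathbb R\to\mathbb R:\ \|u\|_{\mathcal H}\le\log n\},\qquad
\mathcal F_k=\Big\{\sum_{I\in\{1,\dots,p\}^{d-1}}u_I(x_k,x_I):\ \sum_I\|u_I\|_{\mathcal H}\le\log n\Big\}.$$

Given $2n$ independent copies of $X$, let $P_n$ denote the average over the first $n$. Compute

$$\begin{aligned}
\hat s&=\operatorname*{argmin}_{s\in\mathcal F_k}P_n(s^2+2\partial_ks), &\hat K&=\partial_k^{d-1}\hat s,\\
\hat\mu&=\operatorname*{argmin}_{u\in\mathcal U}P_n\{\hat K-u(X_k)\}^2, &
\hat m&=\operatorname*{argmin}_{u\in\mathcal U}P_n\{\varphi-u(X_k)\}^2.
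\end{aligned}\tag{3}$$

The first fit is score matching (Hyvärinen, 2005), and the others are univariate regressions. Each component function enters its loss through at most $2n$ continuous linear functionals. Projecting it onto their representers preserves the loss and does not increase the norm. Hence each fit is a second-order cone program in $O(np^{d-1})$ variables. An optimization error of $1/n$ is allowed throughout.

For a function $s$, define the operator $D_sh=\partial_kh+sh$. Let $\hat h=\varphi(x_k,x_j)-\hat m(x_k)$ and

$$U=(\hat K-\hat\mu)\,\hat h+D_{\hat s}^d\,\hat h .\tag{4}$$

With $U_1,\dots,U_n$ the values of $U$ on the second half of the data, put

$$z_k^j=\sum_iU_i\Big/\Big(\sum_iU_i^2\Big)^{1/2},\qquad p_k^j=2\{1-\Phi(|z_k^j|)\},\tag{5}$$

where $\Phi$ is the standard normal distribution function. The first term in (4) is a product of residuals, as in Shah and Peters (2020). The second removes the first-order effect of estimating $K_k$, following the principle of orthogonal estimating functions (Chernozhukov et al., 2018).

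Our guarantees are uniform over the following class $\mathcal P(M)$ of models (1).

* The $f_{j,k}$ have $r+3d$ continuous derivatives. With $L_{j,k}=\max_{1\le i\le r+3d}\sup|f_{j,k}^{(i)}|$, the matrices $(I-L)^{-1}$, $L^\top$ and $\Gamma$ have absolute row sums at most $M$.
* For $l\in G$, $E(\Psi_l^2)\le M$. For $l\notin G$, the coefficients of $\nu_l$ are at most $M$ in absolute value, and $\nu_l(y)\le M-y^2/M$.

Every fixed model with bounded derivatives of these orders lies in some $\mathcal P(M)$. The class contains complete graphs, linear Gaussian models, cancelling paths and arbitrarily weak nonlinearities.

**Theorem 2.** Fix $d,r,M,t$ and $\gamma>0$ with $\gamma+3d/r<1/2$. The following hold as $n\to\infty$, uniformly over all models in $\mathcal P(M)$ with $p^{d-1}\le n^\gamma$ and all $j\neq k$.

(a) If $k\not\rightsquigarrow j$, and in particular if $k\notin\mathrm{AN}(j)$, then

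$$\sup_{0\le y\le2\sqrt{\log n}}\left|\frac{\mathrm{pr}(|z_k^j|\ge y)}{2\{1-\Phi(y)\}}-1\right|\to0.$$

(b) There is a constant $C_0$ such that $|\beta_k^j|\ge C_0(\log n/n)^{1/2}$ implies

$$\mathrm{pr}\big(|z_k^j|\le2\sqrt{\log n}\big)=O(n^{-2}).$$

No rates for the fits in (3) are assumed; they are derived from the model. For Gaussian errors and smooth mechanisms, $p$ may grow like any power of $n$ below $n^{1/2}$. We have not optimized the smoothness requirement.

The rate in (b) is optimal up to the logarithm. With independent standard Gaussian errors, the model $X_2\leftarrow\theta\sin(X_1)+\Psi_2$ has $|\beta_1^2|\asymp|\theta|$ as $\theta\to0$, for almost every $t$. Its Kullback–Leibler divergence from the model without an edge is at most $\theta^2/2$. So no valid test has nontrivial power when $\theta=o(n^{-1/2})$.

### 2.2 Adversarial setups

We now determine what the method can miss. Call an edge $k\to j$ *silent* if $f_{j,k}$ is a polynomial of degree less than $d/(d_j-1)$. If $d_j=d$, this simply means that the edge is linear.

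**Theorem 3.** In model (1), suppose that the edge $k\to j$ is the only directed path from $k$ to $j$. Then $k\rightsquigarrow j$ if and only if this edge is not silent. If $j\in G$, then moreover

$$\operatorname{cov}(K_k,X_j\mid X_k)=f_{j,k}^{(d)}(X_k).\tag{6}$$

Consequently, in a model without silent edges, $k\prec j$ if and only if $k\in\mathrm{AN}(j)$.

There is no exceptional set of parameters in this statement. For $d=2$, identity (6) gives the curvature of the causal mechanism without an adjustment set, even if $X_k$ and $X_j$ share hidden causes.

With Gaussian errors, we can also treat silent edges, including those that cancel a nonlinear effect. Whatever the method then misses is not identifiable.

**Theorem 4.** Let $X$ follow model (1) with $d=2$. For $j\ne k$, the following are equivalent.

1. $k\prec j$.
2. $k$ is an ancestor of $j$ in every model (1) with Gaussian errors that generates the distribution of $X$.
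3. $k$ is an ancestor of $j$ in every such model with independent errors.

The relation in item 3 was described through the structural equations by Rothenhäusler et al. (2018, Theorem 2.4). Theorem 4 obtains it from pairwise functionals of the distribution, which is what makes it testable without a search. Our proof does not use their result.

For $d>2$, a silent edge can be identifiable, as in linear non-Gaussian models. The present test therefore does not replace that of Schultheiss and Bühlmann (2023) when the model is known to be linear.

## 3 Ancestor detection in networks

We combine the tests recursively, as proposed for linear models by Schultheiss and Bühlmann (2023). Draw an arrow from $k$ to $j$ whenever $p_k^j\le\alpha/\{p(p-1)\}$, and let $\widehat{\mathrm{AN}}(j)$ be the ancestors of $j$ in the resulting graph. This takes $p$ score matching fits and $p^2$ univariate regressions. Also following them, we use cycles to check the model: let $\hat\alpha$ be the smallest level at which the graph has a directed cycle, capped at one.

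**Corollary 1.** Let $\alpha\in(0,1)$. Under the conditions of Theorem 2, with the same uniformity,

$$\mathrm{pr}\{\exists j:\widehat{\mathrm{AN}}(j)\not\subseteq\mathrm{AN}(j)\}\le\alpha+o(1),\qquad \mathrm{pr}(\hat\alpha\le\alpha)\le\alpha+o(1).$$

If the pairs with $|\beta_k^j|\ge C_0(\log n/n)^{1/2}$ have transitive closure $\prec$, then

$$\mathrm{pr}\big[\widehat{\mathrm{AN}}(j)=\{k:k\prec j\}\ \ \forall j\big]\ge1-\alpha-o(1).\tag{7}$$

In particular, (7) holds for every fixed model in $\mathcal P(M)$ and almost every $t$.

Without silent edges, (7) is recovery of all ancestors. For $d=2$, no valid procedure can find more in any model. Indeed, if $k\not\prec j$, Theorem 4 provides a model with the same distribution in which $k\notin \mathrm{AN}(j)$. A procedure of asymptotic level $\alpha$ can thus report this pair with limiting probability at most $\alpha$.

These guarantees are asymptotic and rest on additivity and on the degree bound $d$. We have not studied finite-sample performance, which is likely to deteriorate as $d$ grows.

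## A Proofs

### A.1 Additional notation

Let $e_m$ be the $m$-th unit vector, $f_{\cdot,m}=(f_{1,m},\dots,f_{p,m})^\top$ and $\psi_m(y)=ye_m-f_{\cdot,m}(y)$. Then $\Psi=\Psi(X)$ for $\Psi(x)=\sum_m\psi_m(x_m)$. This map is a bijection with Jacobian determinant one. So $q(x)$ is the error density evaluated at $\Psi(x)$, and $q$ is positive. All moments of $X$ are finite.

We write $\|\cdot\|$ for the norm of $L^2(q)$. If $a$, $b$ and their $x_k$-derivatives are continuous and grow at most polynomially, integration by parts gives

$$E(a\,\partial_kb)=-E(b\,D_{S_k}a),\qquad\text{and in particular}\qquad E(D_{S_k}a)=0.\tag{8}$$

Constants $c,C>0$ depend only on $d,r,M,t,\gamma$ and may change between occurrences. We write $a\lesssim b$ for $a\le C(\log n)^Cb$. An event holds *with overwhelming probability* if its complement has probability $O(n^{-a})$ for every $a$, uniformly over the models and pairs considered.

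### A.2 Previous work

Besides the Sobolev embedding and the inequalities of Hoeffding and Bernstein, we use two results.

**Entropy bound** (van der Vaart and Wellner, 1996, Theorem 2.7.1). Consider the functions on $[-T,T]^d$, $T\geq 1$, whose derivatives of order at most $r$ are bounded by $B$. They have an $\epsilon$-net in the supremum norm of log-cardinality at most $C_{d,r}T^d(B/\epsilon)^{d/r}$.

**Moderate deviations** (Jing et al., 2003, Theorem 2.3). Let $\xi_i$ be independent copies of a centered variable $\xi$ with $\lambda=E|\xi|^3/(E\xi^2)^{3/2}<\infty$. For $0\le y\le n^{1/6}\lambda^{-1/3}$ and an absolute constant $C$,

$$\left|\frac{\mathrm{pr}\{\sum_{i\le n}\xi_i/(\sum_{i\le n}\xi_i^2)^{1/2}\ge y\}}{1-\Phi(y)}-1\right|\le \frac{C\lambda(1+y)^3}{\sqrt n}.\tag{9}$$

### A.3 Proof of Theorem 1 and of (2)

The following lemma takes the place of the representation of the least squares residual in Schultheiss and Bühlmann (2023, Lemma 1).

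**Lemma 1.** We have $K_k=\mu_k(X_k)+\sum_{l\in\mathrm{CH}(k)}R_l$, where $E(R_l\mid\Psi_{-l})=0$. With $\zeta=\Gamma(\Psi_G-E\Psi_G)$,

$$R_l=f_{l,k}^{(d)}(X_k)\,\zeta_l\quad(l\in G),\qquad
R_l=\sum_{i=1}^dc_{l,i}(X_k)\{\nu_l^{(i)}(\Psi_l)-E\nu_l^{(i)}(\Psi_l)\}\quad(l\notin G).$$

Here the $c_{l,i}$ are the coefficients in the chain rule

$$\partial_y^d\,\nu_l\{v-f_{l,k}(y)\}=\sum_{i=1}^dc_{l,i}(y)\,\nu_l^{(i)}\{v-f_{l,k}(y)\}.$$

They are universal polynomials without constant term in $f_{l,k}',\dots,f_{l,k}^{(d)}$.

*Proof.* Up to a constant,

$$\log q=-\tfrac12(\Psi_G-E\Psi_G)^\top\Gamma(\Psi_G-E\Psi_G)+\sum_{l\notin G}\nu_l(\Psi_l).$$

For $i\ge1$, the vector $\partial_k^i\Psi(x)=\psi_k^{(i)}(x_k)$ depends on $x_k$ only. By the Leibniz rule, $\partial_k^d$ maps the quadratic form to

$$\sum_{l\in \mathrm{CH}(k)\cap G}f_{l,k}^{(d)}(x_k)\zeta_l-\frac12\sum_{i=1}^{d-1}\binom di\psi_k^{(i)}(x_k)_G^\top\,\Gamma\,\psi_k^{(d-i)}(x_k)_G.\tag{10}$$

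Now take $l\notin G$. If $l=k$, then $\partial_k^d\nu_k(\Psi_k)=\nu_k^{(d)}$ is constant. If $l\notin\mathrm{CH}(k)\cup\{k\}$, the derivative vanishes. If $l\in\mathrm{CH}(k)$, it equals $R_l+\sum_ic_{l,i}(x_k)E\nu_l^{(i)}(\Psi_l)$. Hence $K_k-\sum_lR_l$ is a function of $X_k$.

For a child $l$, the variable $X_k$ is a function of $\Psi_{-l}$. If $l\in G$, then $\operatorname{cov}(\zeta,\Psi_G)=I$ shows that the centered variable $\zeta_l$ is independent of $\Psi_{-l}$. If $l\notin G$, then $\Psi_l$ is independent of $\Psi_{-l}$ by assumption. In both cases $E(R_l\mid\Psi_{-l})=0$. Therefore the function of $X_k$ found above is $\mu_k$. ∎

Let $k\notin\mathrm{AN}(j)$. Then no child $l$ of $k$ lies in $\mathrm{AN}(j)\cup\{j\}$. So $(X_k,X_j)$ is a function of $\Psi_{-l}$, and $E(R_l\mid X_k,X_j)=0$ for every child $l$. This proves Theorem 1.

For (2), let $\rho=E(K_k-\mu_k\mid X_k,X_j)$ and let $q_{k,j}$ be the density of $(X_k,X_j)$. As a function of $t$, $\beta_k^j=E(\rho\varphi)$ is the convolution of the integrable function $\rho q_{k,j}$ with a Gaussian kernel. It is real analytic. By taking Fourier transforms, it vanishes identically only if $\rho=0$ almost surely. Otherwise its zeros form a null set. ∎

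### A.4 Proof of Theorem 2

Fix $j\ne k$ and drop the index $k$ from $S_k,K_k,\mu_k,\partial_k$. Let $m(X_k)=E(\varphi\mid X_k)$ and $h=\varphi-m$. Put

$$\delta=d/r,\qquad \epsilon=n^{(\gamma+\delta-1)/2},\qquad\eta=\epsilon n^{\delta}.$$

The assumption on $\gamma$ gives $\sqrt n\,\eta^2\le n^{-c}$.

**Step 1: tails.** Componentwise, $|X|\le|\Psi|+L|X|$, and thus $|X|\le(I-L)^{-1}|\Psi|$. So every coordinate satisfies $E\exp(X_l^2/C)\le2$.

Call a function *tame* if it is bounded by $C(\log n+\max_l|x_l|)^C$. Products of tame functions are tame. By the Sobolev embedding, the derivatives of order at most $r+d$ of any $u$ are bounded by $C\|u\|_{\mathcal H}\kappa$. Hence the members of $\mathcal F_k$ and $\mathcal U$ are tame, together with these derivatives.

With overwhelming probability, all observations lie in the cube $Q=[-\log n,\log n]^p$. A tame function is $\lesssim1$ on $Q$, and the complement of $Q$ contributes $O(n^{-a})$ to each of its moments, for every $a$. We may therefore apply concentration inequalities as if tame functions were bounded by a power of $\log n$. Also, $\|gg'\|\lesssim\|g\|+n^{-1}$ for tame $g,g'$.

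**Step 2: the targets lie in the classes.** We show that $S$ has a representation with $\sum_I\|u_I\|_{\mathcal H}\le C$, and that $\|\mu\|_{\mathcal H},\|m\|_{\mathcal H}\le C$.

Let $\nu$ be the joint log-density of $\Psi$. Then $S=\sum_l\psi_k'(x_k)_l\,(\partial_l\nu)\{\Psi(x)\}$. Each $\partial_l\nu$ is a polynomial of degree at most $d-1$ whose absolute coefficients sum to at most $C$. Substituting $\Psi(x)=\sum_a\psi_a(x_a)$ writes $S$ as a sum of functions of $x_k$ and at most $d-1$ further coordinates. The function $\psi_a(y)_l$ and its first $r+3d$ derivatives are bounded by $(I+L)_{l,a}(1+|y|)$. Since $I+L$ has bounded row and column sums, the claim for $S$ follows.

By the proof of Lemma 1, $\mu$ is the sum of a bounded constant, the second part of (10), and the terms $c_{l,i}E\nu_l^{(i)}(\Psi_l)$. Because $\sum_lL_{l,k}\le M$, its derivatives of order at most $r+2d$ are bounded by $C$.

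For $m$, let $W=\Psi_{-k}$. Write $X_k=A+N$, where $N=\Psi_k-E(\Psi_k\mid W)$ if $k\in G$ and $N=\Psi_k$ otherwise. Then $A$ is a function of $W$ with $E\exp(A^2/C)\le2$, and $N$ is independent of $W$. The log-density $\tilde\nu$ of $N$ is a polynomial of degree at most $d$, with bounded coefficients and $\tilde\nu\le C$. For $k\in G$, this uses $\operatorname{var}(N)=1/\Gamma_{k,k}\in[1/M,M]$.

Let $Y(y,W)$ solve (1) with the $k$-th equation replaced by $Y_k=y$. Differentiating the equations $i$ times in $y$ gives, inductively, $|Y^{(i)}|\le L|Y^{(i)}|+C$ componentwise. Hence $\max_l|Y_l^{(i)}|\le C$ for $1\le i\le r+2d$.

Let $E_y$ be the expectation over $W$ reweighted in proportion to $\exp\tilde\nu(y-A)$. This is the conditional expectation given $X_k=y$. Thus

$$m(y)=E_y\varphi\{y,Y_j(y,W)\},\qquad \frac{d}{dy}E_yV=E_y(\partial_yV)+\operatorname{cov}_y\{V,\tilde\nu'(y-A)\}.$$

Iterating the second identity and using Hölder's inequality gives

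$$|m^{(i)}(y)|\le CE_y(1+|y|+|A|)^{di}.$$

By Jensen's inequality applied to the normalizing constant,

$$E_y\exp(A^2/C)\le C\exp\{-E\tilde\nu(y-A)\}\le\exp\{C(1+|y|)^d\}.$$

It follows that $E_y|A|^{di}\le C(1+|y|)^{d^2i/2}$. For $i\le r+2d\le2r$, we obtain $|m^{(i)}(y)|\le C(1+|y|)^{d^2r}$, and so $\|m\|_{\mathcal H}\le C$.

Consequently $S\in\mathcal F_k$ and $\mu,m\in\mathcal U$ for large $n$. By Minkowski's inequality, each fixed moment of these three functions and of their first $d$ derivatives in $x_k$ is bounded by a constant.

**Step 3: interpolation.** Let $g$ be a difference of two members of $\mathcal F_k$, or of two members of $\mathcal U$ evaluated at $x_k$. We claim that

$$\|\partial^ig\|\lesssim(\|g\|+n^{-1})^{1-\delta},\qquad0\le i\le d.\tag{11}$$

Put $a_i=n^{-1}+\sum_{l\le i}\|\partial^lg\|$. For $1\le i<r$, (8) and Step 1 give

$$\|\partial^ig\|^2=-E\{\partial^{i-1}g\,(\partial^{i+1}g+S\,\partial^ig)\}\lesssim a_{i-1}a_{i+1}.$$

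Hence $a_i^2\le\Lambda a_{i-1}a_{i+1}$ for some $1\le\Lambda\lesssim1$. The sequence $\Lambda^{i^2/2}a_i$ is then log-convex, so $a_i\lesssim a_0^{1-i/r}a_r^{i/r}$. Since $a_0\le a_r\lesssim1$, (11) follows.

**Step 4: rates of the fits.** For $s\in\mathcal F_k$ and $u\in\mathcal U$, consider the excess losses

$$\begin{aligned}
g_1&=s^2+2\partial s-S^2-2\partial S,\\
g_2&=(\partial^{d-1}s-u)^2-(\partial^{d-1}s-\mu)^2,\\
g_3&=(\varphi-u)^2-(\varphi-m)^2.
\end{aligned}$$

Every $s\in\mathcal F_k$ is a convex combination of $p^{d-1}$ component functions of norm at most $\log n$. Approximate each component and its derivatives of order at most $d$ within $1/n$ on the cube, using the entropy bound. Approximate the weights within $1/n$ in $\ell_1$, and treat $u$ like a single component. This gives a net for the excess losses on $Q$ with accuracy $\lesssim1/n$ and log-cardinality $\lesssim p^{d-1}n^\delta\le n\epsilon^2$.

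By Bernstein's inequality and a union bound, with overwhelming probability,

$$|P_ng_i-Eg_i|\lesssim\epsilon\|g_i\|+\epsilon^2\qquad\text{for all } s,u \text{ and } i=1,2,3.$$

At the fitted functions, $P_ng_i\le1/n$ by Step 2. Thus $Eg_i\lesssim\epsilon\|g_i\|+\epsilon^2$ there.

Let $\Delta=\hat s-S$. By (8), $Eg_1=\|\Delta\|^2$. Together with (11), this gives

$$\|\Delta\|^2\lesssim\epsilon(\|\Delta\|+n^{-1})^{1-\delta}+\epsilon^2,\qquad\text{so}\qquad\|\Delta\|\lesssim\epsilon^{1/(1+\delta)}\le\epsilon^{1-\delta}.$$

Applying (11) again and using $\epsilon\ge n^{-1/2}$, we get $\|\partial^i\Delta\|\lesssim\epsilon^{1-2\delta}\le\eta$ for $i\le d$.

Since $E(K-\mu\mid X_k)=0$, the other two losses satisfy

$$Eg_2=\|\hat\mu-\mu\|^2-2E\{(\hat\mu-\mu)\partial^{d-1}\Delta\},\qquad Eg_3=\|\hat m-m\|^2.$$

Moreover, $\|g_2\|\lesssim\|\hat\mu-\mu\|+n^{-1}$ and $\|g_3\|\lesssim\|\hat m-m\|+n^{-1}$. Hence $\|\hat\mu-\mu\|\lesssim\eta$ and $\|\hat m-m\|\lesssim\epsilon$. With (11), we conclude that

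$$\|\hat\mu-\mu\|+\max_{0\le i\le d}\{\|\partial^i\Delta\|+\|\partial^i(\hat m-m)\|\}\lesssim\eta.\tag{12}$$

From here on, condition on a first half of the data for which (12) holds.

**Step 5: bias.** Both $K-\mu$ and $h$ have conditional mean zero given $X_k$. Therefore

$$E\{(\hat K-\hat\mu)\hat h\}=\beta_k^j+E\{(\hat\mu-\mu)(\hat m-m)\}+E(\hat h\,\partial^{d-1}\Delta).$$

As $d-1$ is odd, (8) turns the last term into $-E(\Delta\,D_S^{d-1}\hat h)$. Also by (8), $E(D_{\hat s}a)=E(\Delta a)$, which we apply to $a=D_{\hat s}^{d-1}\hat h$. This yields the exact identity

$$E(U)-\beta_k^j=E\{(\hat\mu-\mu)(\hat m-m)\}+E\{\Delta\,(D_{\hat s}^{d-1}\hat h-D_S^{d-1}\hat h)\}.$$

The difference $D_{\hat s}^{d-1}\hat h-D_S^{d-1}\hat h$ is a sum of a bounded number of terms. Each is a tame function times some $\partial^i\Delta$ with $i\le d-2$. By (12) and the Cauchy–Schwarz inequality, $|E(U)-\beta_k^j|\lesssim\eta^2$. Thus

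$$\sqrt n\,|E(U)-\beta_k^j|=O(n^{-c}).\tag{13}$$

**Step 6: variance.** Let $U^*=(K-\mu)h+D_S^dh$. Step 2 gives $\|U^*\|\le C$. Expanding $U-U^*$ as in Step 5 gives $\|U-U^*\|\lesssim\eta$.

Suppose that $k\not\rightsquigarrow j$. We show that $\|U^*\|\ge c$. Define

$$\chi(x_k,x_j)=\int_0^{x_k}\frac{(x_k-y)^{d-1}}{(d-1)!}\,h(y,x_j)\,dy.$$

Then $\partial^d\chi=h$, and $\|\chi\|\le C$ because $|h|\le1$. Since $h\chi$ depends only on $(X_k,X_j)$, we have $E\{(K-\mu)h\chi\}=0$. By (8),

$$E(U^*\chi)=E(h\,\partial^d\chi)=\|h\|^2,\qquad\text{so}\qquad\|U^*\|\ge c\|h\|^2.$$

It remains to bound $\|h\|$ below. Given the other errors, $(\Psi_k,\Psi_j)$ has a density bounded by $C$, and it is mapped bijectively to $(X_k,X_j)$ with unit Jacobian. Hence $q_{k,j}\le C$.

By Step 1, some fixed square contains $(X_k,X_j)$ with probability at least $1/2$. On that square, $\varphi$ is a function of $x_k$ bounded away from zero, times a fixed function of $x_j$ that is strictly monotone on each side of $t_2$. So the part of the square where $|\varphi-m(x_k)|\le c$ has area tending to zero with $c$, uniformly in $m$. For small $c$, it follows that $\mathrm{pr}(|h|>c)\ge1/4$. This proves $\|U^*\|\ge c$.

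**Step 7: conclusion.** Let $\xi_i=U_i-E(U)$ and $T=\sum\xi_i/(\sum\xi_i^2)^{1/2}$.

In case (a), $\beta_k^j=0$. By (13) and Step 6, $E(\xi_1^2)\ge c$, while $E|\xi_1|^3\lesssim1$ by Step 1. Hoeffding's inequality gives $\sum\xi_i^2\ge cn$ with overwhelming probability. The numerators of $z_k^j$ and $T$ differ by $n|E(U)|$, and their denominators by at most $\sqrt n|E(U)|$. Since $|T|\le\sqrt n$,

$$|z_k^j-T|\le C\sqrt n\,|E(U)|=O(n^{-c})$$

with overwhelming probability. Apply (9) to $\pm\xi_i$. For $y\le2\sqrt{\log n}$, a shift of $y$ by $O(n^{-c})$ changes $1-\Phi(y)$ by a factor $1+o(1)$. The exceptional events, including the failure of (12), are negligible because $1-\Phi(y)\ge n^{-3}$ for large $n$. This proves (a).

In case (b), $\|U\|\le C$. So $\sum U_i^2\le Cn$ with overwhelming probability. By Bernstein's inequality, $|\sum\xi_i|\le C(n\log n)^{1/2}$ with probability $1-O(n^{-2})$. On these events, (13) gives

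$$|z_k^j|\ge c\big(\sqrt n\,|\beta_k^j|-C\sqrt{\log n}\big).$$

This exceeds $2\sqrt{\log n}$ if $C_0$ is large enough. ∎

### A.5 Proof of Theorem 3

Write $f=f_{j,k}$. No child $l\ne j$ of $k$ is an ancestor of $j$, since this would create a second path. As in Section A.3, it follows that

$$E(K_k-\mu_k\mid X_k,X_j)=E(R_j\mid X_k,X_j).$$

In particular, $R_j=0$ implies $k\not\rightsquigarrow j$. Write $X_j=\Psi_j+B$. Both $B$ and $X_k$ are functions of $\Psi_{-j}$.

Let $j\in G$. Then $E(\zeta_j\mid\Psi_{-j})=0$ and $E(\zeta_j\Psi_j\mid\Psi_{-j})=1$. Hence $E(R_jX_j\mid\Psi_{-j})=f^{(d)}(X_k)$, which gives (6). As $X_k$ has a positive density, $k\rightsquigarrow j$ holds exactly when $f^{(d)}\not\equiv0$, that is, when the edge is not silent.

Let $j\notin G$. We first show that $R_j\ne0$ implies $k\rightsquigarrow j$. The variable $R_j$ is a polynomial in $\Psi_j$ with coefficients depending on $X_k$. So $b_a=E(R_j\Psi_j^a\mid\Psi_{-j})$ is a function of $X_k$ for each integer $a\ge0$. If all $b_a$ vanished, then $E(R_j^2)$ would be zero. Take the least $a$ for which $b_a$ is not almost surely zero. Expanding $(\Psi_j+B)^a$ gives $E(R_jX_j^a\mid X_k)=b_a$, so $k\rightsquigarrow j$.

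Next, by positivity of the densities and continuity, $R_j=0$ if and only if $\partial_y^d\nu_j\{v-f(y)\}$ does not depend on $v$. Equivalently, $\nu_j'\{v-f(y)\}$ is a polynomial in $y$ of degree less than $d$, for every $v$. The functions $w\mapsto\nu_j'(v-w)$, $v\in\mathbb R$, span all polynomials of degree at most $d_j-1$. So the condition says that the powers $f,f^2,\dots,f^{d_j-1}$ are polynomials of degree less than $d$. This holds exactly when the edge is silent.

Finally, suppose that no edge is silent, and let $k\in\mathrm{AN}(j)$. Each edge on a longest directed path from $k$ to $j$ is the only directed path between its endpoints. Hence $k\prec j$. The converse follows from Theorem 1. ∎

### A.6 Proof of Theorem 4

Theorem 1 applies to every model generating the distribution, so item 1 implies item 2. Clearly, item 2 implies item 3.

For the remaining implication, we move the linear parts into the errors. Let $B_{j,k}=f_{j,k}'(0)$ and

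$$g_{\cdot,k}(y)=(I-B)^{-1}\{f_{\cdot,k}(y)-B_{\cdot,k}\,y\},\qquad\tilde\Psi=(I-B)^{-1}\Psi.$$

Then

$$X=\tilde\Psi+\sum_kg_{\cdot,k}(X_k).\tag{14}$$

The entry $(j,l)$ of $(I-B)^{-1}$ vanishes unless $l\in\mathrm{AN}(j)\cup\{j\}$. So $g_{j,k}\not\equiv0$ implies $k\in\mathrm{AN}(j)$, and the graph of the nonzero $g_{j,k}$ is acyclic. Thus (14) is itself a model (1) with correlated Gaussian errors. It has no silent edge, because $g_{j,k}(0)=g_{j,k}'(0)=0$. By Theorem 3, its ancestor relation is $\prec$.

Suppose that $k\not\prec j$. Choose a causal order of (14) in which $j$ and its ancestors come first, so that $j$ precedes $k$. By the Cholesky decomposition, there is a matrix $T$, unit lower triangular in this order, such that $T\tilde\Psi$ has independent components. Multiplying (14) by $T$ gives

$$X=T\tilde\Psi+(I-T)X+\sum_lTg_{\cdot,l}(X_l).$$

Each equation is additive and involves only earlier variables. This is a model with independent Gaussian errors in which $k$ is not an ancestor of $j$. Hence item 3 fails. ∎

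### A.7 Proof of Corollary 1

Since $p^2\le n$, the critical value for level $\alpha/\{p(p-1)\}$ is below $2\sqrt{\log n}$ for large $n$. By Theorem 2(a) and a union bound, with probability at least $1-\alpha-o(1)$, every arrow drawn satisfies $k\rightsquigarrow j$. On this event, Theorem 1 gives

$$\widehat{\mathrm{AN}}(j)\subseteq\{k:k\prec j\}\subseteq\mathrm{AN}(j)\qquad\forall j.$$

In particular, there is no cycle, so $\hat\alpha>\alpha$. This proves the first two bounds.

By Theorem 2(b), all pairs with $|\beta_k^j|\ge C_0(\log n/n)^{1/2}$ receive an arrow with probability $1-O(1/n)$. This gives (7). For a fixed model and any $t$ satisfying (2), all pairs with $k\rightsquigarrow j$ eventually exceed this threshold. ∎
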